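\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\med}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\GG}{\mathcal G}
\newcommand{\hs}{\hat\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{One-Sided Convergence, Sample by Sample, in the Low Temperature
Sherrington-Kirkpatrick Model at Zero Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Sherrington-Kirkpatrick model, $N^{-1}E\ln Z_N$ lies below its limit
$\alpha$, and $N^{-1}\ln Z_N$ tends to $\alpha$ almost surely. We ask whether
a single sample also approaches $\alpha$ from below. We prove that it does, for
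Gaussian couplings, zero field and every finite inverse temperature $\beta>1$.
In this regime the correction $b_N=N\alpha-E\ln Z_N$ is at least
$cN^{3/16}(\ln N)^{-2}$ for all large $N$, and
$(N\alpha-\ln Z_N)/b_N\to1$ almost surely. The point is that $3/16$ exceeds
$1/6$, the exponent of the sample to sample fluctuations. The proof shows that
a system with a rigid overlap distribution cannot be locked to an independent
Ruelle cascade without a definite change of free energy.
\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT} proved two facts about the infinite volume limit
of the Sherrington-Kirkpatrick (SK) model. The quenched average $E\ln Z_N$ is
superadditive, so the limit $\alpha$ of $N^{-1}E\ln Z_N$ is a supremum.
Moreover, $N^{-1}\ln Z_N$ converges to $\alpha$ for almost every realization of
the noise. The first statement has a direction, and the second has none. Our
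purpose is to find out whether the direction survives in a single sample:
\begin{center}
\emph{is it true, almost surely, that $\ln Z_N<N\alpha$ for all large $N$?}
\end{center}

At zero field and $\beta<1$ it is not, because $\ln Z_N-N\alpha$ has a
nondegenerate Gaussian limit \cite{ALR}. We show that the answer is yes for
Gaussian couplings, zero field and $1<\beta<\infty$. Theorem \ref{lower} gives
$$
b_N:=N\alpha-E\ln Z_N\ge cN^{3/16}(\ln N)^{-2},
$$
and Theorem \ref{as} gives $N\alpha-\ln Z_N\sim b_N$ almost surely. Thus the
finite size correction is itself selfaveraging. As a consequence, the
inequality of \cite{GT} between a system and its two halves holds sample by
sample along an infinite sequence of sizes.

The closest earlier work is that of Aronow and Lopatto \cite{AL}. They obtained
polynomial upper and lower bounds on $b_N$, the lower bound by relating $b_N$
to the variance of $\ln Z_N$. That variance is now known to be of order
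$N^{1/3}$ \cite{OAI}. Their argument then gives $b_N\ge cN^{1/6}$, the best
lower bound known to us. This is exactly the order of the fluctuations, so it
does not answer our question. In the physics literature, the orders $N^{1/3}$
\cite{ABMM} and, recently, $N^{1/4}$ \cite{FPR} have been proposed for $b_N$.
A computation restricted to longitudinal fluctuations gives $N^{1/5}$
\cite{PRS}.

Our lower bound does not go through the variance. Following Guerra \cite{G}, we
replace a small part of the interaction by a field indexed by a Ruelle cascade,
and we give $k$ independent ripples to the order parameter of this field. If
the overlap of the system does not follow the ripples, each ripple forces it to
fluctuate, and these fluctuations contribute an amount of order $k$ to $b_N$.
That the overlap does not follow is proved at a much larger coupling, by a
quantitative Parisi formula. Concavity carries the information back to small
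coupling.

Several tools are borrowed. Concavity in the covariance is due to Chen, Ho and
Issa \cite{CHI}, and we use the two replica proof of \cite{ALMP}. Quantitative
Parisi formulas, and the Brascamp-Lieb inequality conditioned on replicas, are
the subject of \cite{AL} and \cite{ALMP}. The passage from $b_N$ to the
fluctuations, through small moments of $Z_N$, is also taken from \cite{AL}. We
rely on Lopatto's description of the Parisi measure \cite{Lop}. The idea that
the correction is related to the number of resolved levels of symmetry breaking
appears in \cite{PRS}, \cite{ABMM}, and its relation with weak locking is
studied in \cite{FPR}.

The paper proceeds as follows. Section 2 fixes the notation and couples the
model to a cascade. Section 3 contains the main results, and derives them from
one estimate, Proposition \ref{parisi}. Section 4 proves that estimate.
Section 5 lists what remains open.

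\section{The model and its coupling to a cascade}

For $\sigma\in\{\pm1\}^N$ and independent unit Gaussians $J_{ij}$, put
$$
Z_N=\sum_\sigma\exp\Big(\frac\beta{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),
\qquad \alpha_N=\frac1NE\ln Z_N,\qquad b_N=N(\alpha-\alpha_N).
$$
Throughout, $\beta>1$ is fixed, $N$ is large, and $L=\ln N$. The positive
constants $c,C$ depend only on $\beta$ and may change from line to line. The
norm $\|\cdot\|$ of a function is that of $L^2(0,1)$.

\subsection{The Parisi functional}

A \emph{profile} is a nondecreasing function $p:[0,1)\to[0,1]$. Its
distribution function is $m_p(q)=|\{u:p(u)\le q\}|$. We write $\QQ_s$ for the
profiles vanishing on $[0,s)$, and $p^s=p1_{[s,1)}$. For $m=m_p$, let $U$ solve
$$
\partial_qU+\tfrac{\beta^2}2(U_{xx}+mU_x^2)=0,\qquad U(1,x)=\ln\cosh x,
$$
and set $\PP(p)=\ln2+U(0,0)-\frac{\beta^2}2\int_0^1q\,m(q)\,dq$. Then
$\alpha=\min\PP$ \cite{G}, \cite{T}, with a unique minimizer $p_*$ \cite{AC}.
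We put $m_*=m_{p_*}$.

The space derivatives of $U$ are bounded, and $0<U_{xx}\le1$. Let
$dY=\beta^2mU_x\,dq+\beta\,dW$, $Y_0=0$, with $W$ a Brownian motion. Then
$a_q=U_x(q,Y_q)$ is a martingale, with $da=\beta U_{xx}dW$, and we put
$\Gamma_m(q)=Ea_q^2$. By \cite{Lop} (Theorem 1.1 and Lemma 6.2), the measure
$dm_*$ has support $[0,q_\beta]$ with $q_\beta>0$, and consists of a bounded
smooth density and an atom at $q_\beta$. Moreover, for $q<q_\beta$,
\begin{equation}\label{lop}
\Gamma_{m_*}(q)=q,\qquad
m_*(q)=\frac{E\,U_{xxx}(q,Y_q)^2}{2E\,U_{xx}(q,Y_q)^3}.
\end{equation}

\begin{lemma}\label{scalar}
Let $\Delta_p(q)=\int_q^1(m_p-m_*)$. Then

{\rm(i)} $cq\le m_*(q)\le Cq$ on $[0,1]$;

{\rm(ii)} $\PP(p)\ge\alpha+c\|\Delta_p\|^2$ for every profile $p$;

{\rm(iii)} $\PP(p_*^s)\le\alpha+Cs^5$ for $0<s\le1/2$.
\end{lemma}

Fifth order bounds such as (iii) are known \cite{AL}, \cite{Pei}. We include
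the short argument.

\begin{proof}
(i) The upper bound follows from the bounded density. The odd function
$f=-U_{xxx}$ solves
$$
\partial_qf+\tfrac{\beta^2}2f_{xx}+\beta^2m_*U_xf_x+3\beta^2m_*U_{xx}f=0,
$$
and $f(1,x)>0$ for $x>0$. Let $q\le1/2$ and $0<x\le1$. By the Feynman-Kac
formula on the half line, $f(q,x)$ is at least $c$ times the probability that
$Y$, started at $(q,x)$, stays positive and ends in $[1/2,2]$. The drift is
bounded, and nonnegative on the half line, so this probability is at least
$cx$. Hence (\ref{lop}) gives $m_*(q)\ge cE(Y_q^2\wedge1)\ge cq$ for small $q$.
Monotonicity gives the rest.

(ii) Let $I$ be the convex conjugate of $\ln\cosh$. The control representation
of \cite{AC} implies, as in \cite{Mou}, that every martingale $a'$ with values
in $[-1,1]$ satisfies
\begin{equation}\label{mart}
\PP(p)\ge\ln2+E[\beta a'_1W_1-I(a'_1)]
+\tfrac{\beta^2}2\int m_p(q)\,(Ea_q'^2-q)\,dq,
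\end{equation}
with equality for the martingale associated with $m_p$. Let $a,Y$ be associated
with $m_*$, and put
$$
V=\beta^2\int(m_p-m_*)a_q\,dq=\beta^2\int\Delta_p\,da,\qquad A=1-a_1^2.
$$
Choose $a'_1=a_1+\epsilon AV$ with $\epsilon=1/(5\beta^2)$. Since
$|V|\le\beta^2$, we have $I''\le2/A$ between $a_1$ and $a_1'$. Also
$I'(a_1)=Y_1$. Expanding (\ref{mart}) around $a$, we find
$$
\PP(p)-\alpha\ge\tfrac{\beta^2}2\int(m_p-m_*)(\Gamma_{m_*}-q)\,dq
+(\epsilon-\epsilon^2)E(AV^2).
$$
The integral term is a directional derivative of $\PP$ at its minimum, so it is
nonnegative. We have $EV^2\ge c\|\Delta_p\|^2$, $EV^4\le C\|\Delta_p\|^4$ and
$EA^{-2}=E\cosh^4Y_1\le C$. The claim now follows from
$EV^2\le(EAV^2)^{1/2}(EV^4)^{1/4}(EA^{-2})^{1/4}$.

(iii) We may take $s$ small. The distribution function is $m=m_*\vee s$. By
(i), $m-m_*$ is at most $s$ and vanishes outside $[0,Cs]$. The difference of
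the two solutions $U$ obeys a linear equation with source
$\frac{\beta^2}2(m-m_*)U_x^2$. Hence its first two space derivatives are
$O(s^2)$, and so is the difference of the two diffusions. Since
$\Gamma_m'=\beta^2EU_{xx}^2$, we get $|\Gamma_m(q)-q|\le Cs^3$ on $[0,Cs]$.
Using the martingale of $m$ in (\ref{mart}), for both profiles, we obtain
$\PP(p^s_*)-\alpha\le\frac{\beta^2}2\int(m-m_*)(\Gamma_m-q)\le Cs^5$.
\end{proof}

\subsection{The cascade}

We recall some standard properties of Ruelle cascades \cite{R}. They are found
in \cite{Pan} for step profiles, and extend by continuity at fixed size; see
\cite{CM}.

Let $\mathfrak R$ be the continuous cascade, for which the overlap $u$ of two
independent points $\gamma,\gamma'$ is uniform on $[0,1]$. Consider $n$ spins,
with $\hs=\sigma/\sqrt n$ and overlap $R=\hs\cdot\hs'$. Let $H(\sigma,\gamma)$
be a centered Gaussian field with covariance $\frac{\beta^2}2K$, where $K$ is a
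function of $u$ and of the products $\sigma_i\sigma'_i$. Define
$$
\FF(K)=\frac{n\beta^2}4+E\ln\sum_\sigma\int e^{H-EH^2/2}\,d\mathfrak R(\gamma).
$$
We write $\med\cdot$ for the replicated Gibbs average, followed by the average
over all the noise. Along a linear path $K_t$, integration by parts gives
\begin{equation}\label{dF}
\frac d{dt}\FF(K_t)=-\frac{\beta^2}4\med{\dot K_{12}},
\end{equation}
and, for a bounded function $f$ of $r$ replicas,
\begin{equation}\label{df}
\frac d{dt}\med f=\frac{\beta^2}2\Big\langle f\Big(\sum_{a<b\le r}\dot K_{ab}
-r\sum_{a\le r}\dot K_{a,r+1}+\frac{r(r+1)}2\dot K_{r+1,r+2}\Big)\Big\rangle .
\end{equation}

Under $\med\cdot$, the overlap $u$ is still uniform. If two groups of spins
carry independent fields on the same cascade, then $\FF$ is additive, and the
groups are independent given the cascade overlaps. In particular, adding a
nonnegative nondecreasing function $h(u)$ to $K$ lowers $\FF$ by
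$\frac{\beta^2}4\int h$, and does not change the law of the overlaps. We use
this rule to define $\FF$ when such a function is subtracted from a covariance.
Formulas (\ref{dF}) and (\ref{df}) remain valid.

For $0\le s<1$, $w\in\QQ_s$ and $0\le\ell\le n$, Guerra's interpolation is
$$
\Psi_n^s(\ell,w)=\FF\big(1_{u\ge s}\,[\,nR^2-\ell(R-w(u))^2\,]\big).
$$
We omit $s$ when $s=0$. We have $\Psi_n(0,w)=n\alpha_n$, and, for $s>0$,
$\Psi^s_n(0,w)=s^{-1}\ln EZ_n^s+s\beta^2/4$. By (\ref{dF}),
\begin{equation}\label{guerra}
\partial_\ell\Psi_n^s=\tfrac{\beta^2}4\med{1_{u\ge s}(R-w)^2},\qquad
\Psi_n^s(\ell,w)\le\Psi_n^s(n,w)=n\PP(w).
\end{equation}
Since $(R-w')^2\le2(R-w)^2+2(w-w')^2$, formula (\ref{dF}) also gives
\begin{equation}\label{compare}
\Psi^s_n(\ell,w')\le\Psi^s_n(2\ell,w)+\tfrac{\beta^2}2\ell\,\|w-w'\|^2,
\qquad \ell\le n/2.
\end{equation}

Next we recall the description by a diffusion. Suppose that, up to a function
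of $u$, we have $K=1_{u\ge s}[aR^2+2\beta^{-2}y(u)R]$. Here $a\ge0$, and $y$ is
nondecreasing, vanishes on $[0,s)$, and is at most $T=\beta^2n$. Let $H_J$ be
the pair Hamiltonian with covariance $\frac{\beta^2}2aR^2$. Put
$m(\theta)=|\{u:y(u)\le\theta\}|$, and solve
$$
\partial_\theta\Phi+\tfrac12(\Delta\Phi+m|\nabla\Phi|^2)=0,\qquad
\Phi(T,x)=\ln\sum_\sigma e^{H_J(\sigma)+x\cdot\hs}.
$$
The function $\Phi$ is jointly convex in $(J,x)$. Up to deterministic terms,
$\FF(K)$ is $s^{-1}\ln Ee^{s\Phi(0,0)}$, or $E\Phi(0,0)$ if $s=0$.

One replica is generated as follows. Tilt the law of $J$ by $e^{s\Phi(0,0)}$,
run $dX=m\nabla\Phi\,d\theta+dB$ from $X_0=0$, and draw $\sigma$ with weights
$e^{H_J(\sigma)+X_T\cdot\hs}$. Two replicas with cascade overlap $u\ge s$ share
$J$, share $X$ up to time $y(u)$, and then evolve independently. Let
$\GG_\theta$ be generated by $J$ and by $X$ up to time $\theta$. We put
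$$
M_\theta=\nabla\Phi(\theta,X_\theta)=E[\hs|\GG_\theta],\qquad
\chi_\theta=\nabla^2\Phi(\theta,X_\theta),\qquad
\Sigma_\theta={\rm Cov}(\hs|\GG_\theta).
$$

Finally, we use a theorem of W.-K. Chen \cite{Chen}. If $Y$ is a convex
Lipschitz function of a Gaussian vector, then
\begin{equation}\label{chen}
s\mapsto s^{-1}\ln Ee^{sY}\quad\hbox{is convex on }\mathbb R,
\end{equation}
with the value $EY$ at $s=0$.

\section{Control of the finite size correction}

\subsection{Concavity}

\begin{lemma}[\cite{CHI}, \cite{ALMP}]\label{concave}
For every profile $w$, the function $\ell\mapsto\Psi_N(\ell,w)$ is concave.
\end{lemma}

\begin{proof}
By continuity, take a step profile. Approximate the cascade by a finite regular
tree, whose vertices at depth $j$ carry logarithmic weights $\xi/m_j$. Here the
$m_j$ are the jump points of $w$, and the $\xi$ are independent Gumbel
variables. The normalized weights converge to the cascade as the degree grows
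\cite{R}.

The Hamiltonian has the form $\sum_e\sqrt{v_e}\,g_e\psi_e$, with unit Gaussians
$g_e$ and variances $v_e$ affine in $\ell$. Let $A$ be its derivative in $\ell$
at a first replica, minus the same derivative at a second replica. It is linear
in $g$. Differentiating twice and integrating by parts, we find that the second
derivative of the free energy is $\frac12\med{A^2-|\nabla_gA|^2}$.

Given the two replicas, the density of $(g,\xi)$ is $e^{-|g|^2/2}$ times a
log-concave function. A gauge transformation, combined with an automorphism of
the tree, exchanges the two replicas. Hence the conditional mean of $A$ is
zero. The Pr\'ekopa and Brascamp-Lieb inequalities \cite{BL} bound its
conditional variance by $|\nabla_gA|^2$.
\end{proof}

\subsection{Ripples and fluctuations}

Fix an interval $I\subset(0,q_\beta)$ on which the density of $dm_*$ is at
least some $\rho>0$. Divide it into $k$ equal intervals $I_1,\dots,I_k$. Let
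$\phi_i$ be a fixed smooth bump, rescaled to have support $I_i$ and height
$c_0/k$. We choose $c_0$ so that $|\phi_i'|\le\rho/2$. For $z\in[-1,1]^k$, put
$$
\varphi_z=\sum_iz_i\phi_i,\qquad m_z=m_*+\varphi_z.
$$
Then $m_z$ is a distribution function, with density at least $\rho/2$ on $I$.
Its profile $w_z$ satisfies $\|w_z-p_*\|\le C/k$ and $w_z(u)\le Cu$. Define
$$
g(\ell,z)=\Psi_N(\ell,w_z)-N\alpha_N\ge0,
$$
and let $E_z$ be the uniform average over $z$. Note that $g(\ell,0)\le b_N$, by
(\ref{guerra}).

We estimate the second derivative of $g$ in $z_i$. Put $\lambda=\beta^2\ell$.
In the diffusion, $m(\theta)=m_z(\theta/\lambda)$, and $g$ differs from
$E\Phi(0,0)$ by an affine function of $z$. Let a dot denote $\partial_{z_i}$,
and let $\mathcal L=\partial_\theta+\frac12\Delta+m\nabla\Phi\cdot\nabla$. With
$\phi_i$ evaluated at $\theta/\lambda$,
$$
\mathcal L\dot\Phi=-\tfrac12\phi_i|\nabla\Phi|^2,\qquad
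\mathcal L\ddot\Phi=-m|\nabla\dot\Phi|^2-2\phi_i\nabla\Phi\cdot\nabla\dot\Phi .
$$
Introduce
$$
\Xi_i=\tfrac12\int\phi_i\,(|M_\theta|^2-\theta/\lambda)\,d\theta,\qquad
V_i=\int_{I_i}E(|M_{\lambda q}|^2-q)^2\,dq .
$$
The first equation says that $\Xi_i-E[\Xi_i|J]=\int\nabla\dot\Phi\cdot dB$.
Therefore
$$
E\int|\nabla\dot\Phi|^2d\theta\le E\,\Xi_i^2\le\lambda^2\|\phi_i\|^2V_i .
$$
We have $m\le1$, $|M|\le1$ and $\|\phi_i\|^2\le Ck^{-3}$. So the second
equation and the Cauchy-Schwarz inequality give
\begin{equation}\label{second}
\partial_{z_i}^2g\le Ck^{-3}\big(\ell^2V_i+\ell^{3/2}V_i^{1/2}\big).
\end{equation}

For two replicas which separate at time $\lambda q$, the conditional mean of
$R$ given $\GG_{\lambda q}$ is $|M_{\lambda q}|^2$. Jensen's inequality,
(\ref{guerra}) and Lemma \ref{concave} then show that
\begin{equation}\label{sumV}
\sum_iV_i\le\frac2\rho\med{(R-w_z)^2}\le C\partial_\ell g\le Cg/\ell .
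\end{equation}

Now take $\ell=\epsilon k^3\le N$. Put $G(t)=E_z\,g(\ell,tz)$ and
$G_*=\max_{[0,1]}G$. Integration by parts in $z_i$, followed by (\ref{second})
and (\ref{sumV}), gives
$$
G'(t)=t\sum_iE_z\frac{1-z_i^2}2(\partial_i^2g)(\ell,tz)
\le C\epsilon\big(G_*+\sqrt{kG_*}\big).
$$
For small $\epsilon$, the right hand side is at most
$\frac12G_*+C\epsilon^2k$. Since $G(0)\le b_N$, we have proved the following.

\begin{lemma}\label{fluct}
There are $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$ and
$\epsilon k^3\le N$,
$$
E_z\,g(\epsilon k^3,z)\le2b_N+C\epsilon^2k .
$$
\end{lemma}

\subsection{Rigidity}

If the overlap ignores the ripples, then (\ref{guerra}) suggests that $g$ is at
least of order $\ell/k^2=\epsilon k$. To prove this we use the next estimate,
which is established in Section 4.

\begin{proposition}\label{parisi}
Let $s=N^{-3/20}$ and $A\ge1$. There are $\tau_0,c,C>0$, depending only on
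$\beta$ and $A$, with the following property. If $0<\tau\le\tau_0$, and
$w\in\QQ_s$ satisfies $w(u)\le Au$, then
$$
\Psi^s_N(\tau N,w)\ge N\alpha
+cN\inf_{p\in\QQ_s}\big(\|\Delta_p\|^2+\tau\|p-w\|^2\big)-CL^5N^{1/4}.
$$
\end{proposition}

From now on in this section,
$$
k=\lfloor N^{3/16}L^{-2}\rfloor,\qquad\tau=k^{-2},\qquad s=N^{-3/20},\qquad
s_0=Ls .
$$
In particular, $Nk^{-4}\ge L^8N^{1/4}$. Let $w=w_z^{s_0}$. Its distribution
function agrees with $m_z$ on $I$. For any profile $p$,
$$
\|\varphi_z\|^2=\int(m_p-m_*)\varphi_z+\int(m_w-m_p)\varphi_z
\le C\|\Delta_p\|+Ck^{-1}\|p-w\| .
$$
Here we integrated the first term by parts, and used
$\int|m_w-m_p|=\int|w-p|$ in the second. The infimum in Proposition
\ref{parisi} is therefore at least $c\|\varphi_z\|^4$. Its average over $z$ is
at least $ck^{-4}$, and so
\begin{equation}\label{lows}
E_z\Psi_N^s(\tau N,w)\ge N\alpha+cNk^{-4}.
\end{equation}
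On the other hand, (\ref{compare}), (\ref{guerra}) and Lemma \ref{scalar}(iii)
give
\begin{equation}\label{ups}
\Psi_N^{s_0}(\tau N,w)\le N\PP(p_*^{s_0})+C\tau Nk^{-2}\le N\alpha+CNk^{-4}.
\end{equation}

Since $w\in\QQ_{s_0}$, for all $s'\in[0,s_0]$ we have
$\Psi_N^{s'}(\tau N,w)=\frac1{s'}\ln Ee^{s'Y}$, with one and the same convex
function $Y$ of $J$. By (\ref{chen}),
$$
\Psi^s_N\le(1-L^{-1})\Psi^0_N+L^{-1}\Psi_N^{s_0}.
$$
Hence (\ref{lows}) and (\ref{ups}) imply
$E_z\Psi_N(\tau N,w)\ge N\alpha+cNk^{-4}$.

Finally, $\|w-w_z\|^2\le Cs_0^3=o(k^{-2})$. Thus (\ref{compare}) and
$\alpha_N\le\alpha$ yield $E_z\,g(2\tau N,z)\ge cNk^{-4}$. The function $g$ is
concave in $\ell$ and vanishes at $\ell=0$, so we obtain

\begin{lemma}\label{rigid}
For this choice of $k$, and $0\le\ell\le N/k^2$, we have
$E_z\,g(\ell,z)\ge c\,\ell/k^2$.
\end{lemma}

Since $k^5\le N$, Lemmas \ref{fluct} and \ref{rigid} both apply at
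$\ell=\epsilon k^3$. They give $c\epsilon k\le2b_N+C\epsilon^2k$. Fixing a
small $\epsilon$, we reach the first main result.

\begin{theorem}\label{lower}
For the Gaussian SK model at zero field and $1<\beta<\infty$, there is $c>0$
such that, for all large $N$,
$$
N\alpha-E\ln Z_N\ge cN^{3/16}(\ln N)^{-2}.
$$
\end{theorem}

\subsection{Single samples}

We can now answer the question of the Introduction. No assumption is made on
the joint law of the couplings at different sizes.

\begin{theorem}\label{as}
For the Gaussian SK model at zero field and $1<\beta<\infty$, for all large $N$
and $0<\epsilon\le1$,
$$
P\big(|\ln Z_N-E\ln Z_N|\ge\epsilon b_N\big)
\le2\exp\big(-c\epsilon^2N^{1/40}(\ln N)^{-12/5}\big).
$$
Consequently, almost surely, $(N\alpha-\ln Z_N)/b_N\to1$, and
$\ln Z_N<N\alpha$ for all large $N$.
\end{theorem}

\begin{proof}
Let $f(r)=r^{-1}\ln EZ_N^r$, and take $r=(b_N/N)^{1/5}$, which tends to zero.
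By (\ref{guerra}) and Lemma \ref{scalar}(iii),
$$
f(r)-f(0)\le b_N+CNr^5\le Cb_N .
$$
By the convexity (\ref{chen}), it follows that
$$
\ln Ee^{\eta r(\ln Z_N-E\ln Z_N)}\le C\eta^2rb_N,\qquad|\eta|\le1 .
$$
Markov's inequality bounds the probability by $2\exp(-c\epsilon^2rb_N)$. Now
$rb_N=b_N^{6/5}N^{-1/5}$, and Theorem \ref{lower} gives the stated estimate. It
is summable in $N$, so the Borel-Cantelli lemma concludes the proof.
\end{proof}

Let us return to the splitting of \cite{GT}. Take $w=0$ and let $\tau\to0$ in
Proposition \ref{parisi}. By (\ref{chen}), we have
$N\alpha_N\ge2\Psi^s_N(0,0)-\Psi_N^{2s}(0,0)$. With (\ref{guerra}) and Lemma
\ref{scalar}(iii), this gives the auxiliary bound $b_N\le CL^5N^{1/4}$. Hence
$b_{2N}\le\frac32b_N$ for infinitely many $N=2^j$. For these sizes,
$2b_N-b_{2N}\ge b_N/2$. Applying Theorem \ref{as} to three systems, we get

\begin{corollary}
Under the same assumptions, there is an infinite deterministic set of sizes
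such that, almost surely, for all large $N$ in this set,
$$
\ln Z_{2N}(J)\ge\ln Z_N(J')+\ln Z_N(J'')+b_N/3 .
$$
The three Gaussian noises may have any joint law. For instance they may be
independent, or $J'$ and $J''$ may be the two diagonal blocks of $J$.
\end{corollary}

\section{A quantitative Parisi formula in a cascade field}

We prove Proposition \ref{parisi}. In this section $s=N^{-3/20}$, the constants
may depend on $A$, and $\tau_0\le1/2$. By continuity we may assume that $w>0$
on $[s,1)$. For $n\le N$, $0\le\ell\le n/2$ and $p\in\QQ_s$, define
$$
\Theta_n(\ell,p)=\FF\big(1_{u\ge s}[\,nR^2-\tau n(R-w)^2-\ell(R-p)^2\,]\big).
$$
We have to bound $\Theta_N(0,p)=\Psi_N^s(\tau N,w)$ from below. We shall add
the spins one at a time, in the spirit of \cite{ASS}, keeping a small auxiliary
coupling $\ell$ which is removed at the end.

\subsection{The optimal profile}

Fix $n$ and $\ell\ge1/2$. Let $p$ minimize $\Theta_n(\ell,\cdot)$ on $\QQ_s$,
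which is compact in $L^1$. The diffusion of Section 2 now has
$$
y=\beta^2\tau nw+\lambda p,\qquad\lambda=\beta^2\ell .
$$
Expectations refer to its law, and a subscript $u$ stands for the time $y(u)$.
Put $Q(\theta)=E|M_\theta|^2$. Since $dM=\chi\,dB$, the function $Q$ is
increasing, and $Q'=E\tr\chi^2$ is continuous and positive.

By (\ref{dF}), and the continuous dependence of $Q$ on the profile,
\begin{equation}\label{variation}
\Theta_n(\ell,p')-\Theta_n(\ell,p)=\frac\lambda2\int_s^1\!du
\int_{p(u)}^{p'(u)}\!\big[r-Q(\beta^2\tau nw(u)+\lambda r)\big]dr
+o(\|p'-p\|_{L^1}).
\end{equation}
The function $1_{u\ge s}Q(y(u))$ belongs to $\QQ_s$. Moving $p$ towards it, we
find that, for almost every $u>s$,
\begin{equation}\label{fixed}
p(u)=Q(y(u))>0.
\end{equation}
Thus $p(u)$ is the mean of $R$ given $u$.

A second variation gives more. Let $u_0>s$ be a continuity point of $p$ at
which (\ref{fixed}) holds, and let $0<x\le p(u_0)/2$. For $u<u_0$, replace
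$p(u)$ by
$$
p(u)\wedge\max\{p(u-\epsilon),\,p(u_0)-2x\},
$$
with $p=0$ on the negative axis. This moves the graph horizontally by
$\epsilon$, at the heights between $p(u_0)-2x$ and $p(u_0)$. Divide
(\ref{variation}) by $\epsilon$, use $w(u)\le w(u_0)$, and let
$\epsilon\to0$. We get
$$
\int_0^{2x}Q(y(u_0)-\lambda r)\,dr\ge\int_0^{2x}(p(u_0)-r)\,dr .
$$
The left hand side is at most $xp(u_0)+xQ(y(u_0)-\lambda x)$. Therefore, for
almost every $u>s$,
\begin{equation}\label{stable}
Q(y(u))-Q(y(u)-\lambda x)\le2x\quad(0\le x\le p(u)/2),\qquad
E\tr\chi_u^2\le2/\lambda .
\end{equation}

We also need some control of $p$ near zero. Put
\begin{equation}\label{pbar}
\bar p=(1-\tau)p+\tau w,\qquad e=\PP(\bar p)-\alpha,\qquad
\kappa=C_1(s+e^{1/5}),
\end{equation}
with $C_1$ a large constant. Suppose that $m_{\bar p}(r)<\frac12m_*(r/2)$ for
some $r\le1$, or that $m_{\bar p}(r)>2m_*(2r)$ for some $r\le1/2$. By Lemma
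\ref{scalar}(i), $m_{\bar p}-m_*$ then has constant sign, and modulus at least
$cr$, on an interval of length $r/2$. Lemma \ref{scalar}(ii) gives
$e\ge cr^5$. Hence $cr\le m_{\bar p}(r)\le Cr$ for $\kappa/2\le r\le1$.

These bounds pass to $p$. First, $p\le2\bar p$, so that
$m_p(r)\ge m_{\bar p}(r/2)$. Next, $w(u)\le Au$ gives
$m_p(r)\le m_{\bar p}(r+A\tau m_p(r))$. If $\tau_0$ is small, we conclude that
\begin{equation}\label{apriori}
cr\le m_p(r)\le Cr\quad\hbox{for }\kappa\le r\le1 .
\end{equation}
In addition, $m_p\ge s$ everywhere.

\subsection{The third moment of the overlap}

\begin{lemma}\label{third}
At the minimizer, $\med{1_{u\ge s}|R-p(u)|^3}\le CL^4\kappa/(s\ell)$.
\end{lemma}

We first control the overlap in terms of the magnetizations $M$, and then the
magnetizations themselves.

\medskip\noindent\emph{Step 1.} By It\^o's formula, the drift of $\chi$ is
$-m\chi^2$. Hence
$$
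\chi_\theta=E\Big[\Sigma_T+\int_\theta^Tm\chi^2\,\Big|\,\GG_\theta\Big],\qquad
\Sigma_\theta=E\Big[\Sigma_T+\int_\theta^T\chi^2\,\Big|\,\GG_\theta\Big].
$$
Since $m(y(u'))\ge u'$, we have, as quadratic forms,
\begin{equation}\label{forms}
0\le\chi_u\le\Sigma_u\le1,\qquad
u'E[\Sigma_{u'}|\GG_u]\le\chi_u\quad(u\le u').
\end{equation}
With (\ref{stable}), this gives
\begin{equation}\label{replicon}
E\tr(\chi_u\Sigma_u)\le2/(\lambda u).
\end{equation}
For a $\GG_\theta$ measurable unit vector $v$, the function
$f(\theta')=E[v\cdot\chi_{\theta'}v|\GG_\theta]$ obeys $f'\le-mf^2$. As in
stochastic localization \cite{E}, it follows that
\begin{equation}\label{local}
E[\chi_{\theta'}|\GG_\theta]\le\Big(\int_\theta^{\theta'}m\Big)^{-1}.
\end{equation}

Put $x_i=2^{-i}p(u)$ and $\theta_i=y(u)-\lambda x_i$, for
$1\le i\le i_0=\lceil\log_2(2+\lambda)\rceil$. On $[\theta_1,y(u)]$ we have
$m\ge m_-:=m_p(p(u)/2)$. Write $M_u$ as the sum of $M_{\theta_1}$, the
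increments $M_{\theta_{i+1}}-M_{\theta_i}$, and $M_u-M_{\theta_{i_0}}$. We
claim that each piece $v$ satisfies $E\,v\cdot\chi_uv\le4/(\lambda m_-)$.

The first piece has $E|v|^2\le2x_1$ and is known at time $\theta_1$. By
(\ref{stable}), the $i$th increment has $E|v|^2\le2x_i$, and it is known at
time $\theta_{i+1}$. In both cases (\ref{local}) applies. For the last piece,
use $\chi_u\le1$ and (\ref{stable}). By the triangle inequality,
\begin{equation}\label{MM}
E\,M_u\cdot\chi_uM_u\le CL^2/(\lambda m_-).
\end{equation}

Let $\hat u=u$ for $u\ge C_2\kappa$, and $\hat u=s$ otherwise. For a large
constant $C_2$, (\ref{apriori}) shows that $m_-\ge c\hat u$. Let
$S_u=\Sigma_u+M_uM_u^{\rm T}$. Then (\ref{replicon}) and (\ref{MM}) give
$E\tr(S_u\chi_u)\le CL^2/(\lambda\hat u)$.

Now take two replicas separating at $u$, and let $u'\ge u$. We have
$$
R-M^1_{u'}\cdot M^2_{u'}=\hs^1\cdot(\hs^2-M^2_{u'})+(\hs^1-M^1_{u'})\cdot M^2_{u'}.
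$$
The replicas are independent given $\GG_u$. So each term on the right has
second moment at most $E\tr(S_uE[\Sigma_{u'}|\GG_u])$. By (\ref{forms}),
\begin{equation}\label{thermal}
E\big[(R-M^1_{u'}\cdot M^2_{u'})^2\,\big|\,u\big]\le\frac{CL^2}{\lambda\hat uu'}.
\end{equation}

\medskip\noindent\emph{Step 2.} For an interval $\Lambda\subset[s,1)$, let
$$
D_\Lambda=\frac1{|\Lambda|}\int_\Lambda|\hs-M_u|^2du .
$$
We claim that
\begin{equation}\label{BL}
\Var D_\Lambda\le\frac4{|\Lambda|^2}\int_\Lambda E\tr(\chi_u\Sigma_u)\,du
\le\frac8{\lambda|\Lambda|\inf\Lambda}.
\end{equation}
The second inequality is (\ref{replicon}). The first holds for every $y$, and
by continuity it is enough to prove it for step functions.

In that case, given $\sigma$, the density of $(J,X)$ with respect to the
Gaussian law is proportional to the exponential of a linear function minus
$\int_s^1\Phi(y(u),X_u)\,du$. Let $\Phi''_u\ge0$ be the Hessian of the
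integrand. The derivative of $D_\Lambda$ in a direction $v$ is
$$
-\frac2{|\Lambda|}\int_\Lambda\Phi''_u[\hs-M_u,v]\,du,
$$
where $\hs-M_u$ is regarded as a displacement of $X_u$ alone. By the
Cauchy-Schwarz inequality, its square is at most
$$
\frac4{|\Lambda|^2}\int_\Lambda(\hs-M_u)\cdot\chi_u(\hs-M_u)\,du\;
\int_s^1\Phi''_u[v,v]\,du .
$$
The Brascamp-Lieb inequality \cite{BL} bounds the conditional variance of
$D_\Lambda$ by the conditional mean of the first factor. By gauge invariance,
the conditional mean of $D_\Lambda$ does not depend on $\sigma$. This proves
(\ref{BL}).

The martingale property shows that $E[D_\Lambda|\GG_u]\le1-|M_u|^2$ when
$\Lambda$ lies to the right of $u$. The reverse inequality holds when $\Lambda$
lies to the left. By (\ref{fixed}), $1-ED_\Lambda$ is the average of $p$ on
$\Lambda$.

Fix $0<x\le1/2$. Let $u_0=s$, and $u_i=|\{p<ix\}|$ for $i\ge1$. The oscillation
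of $p$ on $(u_i,u_{i+1})$ is at most $x$. For $u$ in this interval, apply
(\ref{BL}) and Chebyshev's inequality with $\Lambda=(u,u_{i+1})$, and with
$\Lambda=(u_i,u)$:
\begin{align*}
P(|M_u|^2>p(u)+2x)&\le\frac8{\lambda x^2u(u_{i+1}-u)},\\
P(|M_u|^2<p(u)-2x)&\le\frac8{\lambda x^2u_i(u-u_i)}.
\end{align*}
For $i=0$ the second probability is zero. Truncate both bounds at $1$ and
integrate over the interval. The results are at most
$CL/(\lambda x^2u_{i+1})$ and $CL/(\lambda x^2u_i)$. By (\ref{apriori}),
$$
\sum_{1\le i\le1+1/x}\frac1{u_i}\le\frac1x\int_0^2\frac{dr}{m_p(r)}
\le\frac{CL\kappa}{sx}.
$$
Therefore
\begin{equation}\label{long}
\int_s^1P\big(\big||M_u|^2-p(u)\big|>2x\big)\,du\le\frac{CL^2\kappa}{s\lambda x^3}.
\end{equation}

\medskip\noindent\emph{Step 3.} We combine (\ref{thermal}) and (\ref{long}). If
$x\le\kappa$, take $u'=u$, and note that
$\int_s^1du/(\hat uu)\le CL/s\le CL\kappa/(sx)$.

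If $x>\kappa$, take $u'=u$ for $u\ge x$. For $u<x$, choose $u'$ uniformly in
$(x,2x)$. In the latter case $p(u)\le p(u')\le Cx$, by (\ref{apriori}), and
$|M^1_{u'}\cdot M^2_{u'}|\le\max_a|M^a_{u'}|^2$. So these values of $u$ are
again covered by (\ref{long}). Moreover, we always have $u'\ge x$, and
$\int_s^1du/\hat u\le CL\kappa/s$.

In all cases, Chebyshev's inequality gives
$$
\med{1_{u\ge s}1_{|R-p|>Cx}}\le\frac{CL^3\kappa}{s\lambda x^3},\qquad0<x\le1/2 .
$$
Since $|R-p|\le2$, integration of this tail proves Lemma \ref{third}.

\subsection{Adding one spin}

For $1\le n<N$, choose
$$
\ell_n=\tfrac12\min(n,N-n)^{3/4},\qquad
\Theta_n^*=\min_{p\in\QQ_s}\Theta_n(\ell_n,p).
$$
Let $n\le N-2$ and $j=\min(n,N-n)$. Let $p$ be the minimizer for $n+1$ spins.
We interpolate linearly between two kernels on these spins. At $t=1$ we take
the kernel of $\Theta_{n+1}(\ell_{n+1},p)$. At $t=0$ the first $n$ spins carry
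the kernel of $\Theta_n(\ell_n,p)$, and the last one carries
$2\bar p\,\sigma_{n+1}\sigma'_{n+1}-\tau w^2-(1-\tau)p^2$. Call $F(t)$ the free
energy. By additivity,
\begin{equation}\label{F0}
F(0)=\Theta_n(\ell_n,p)+\PP(\bar p)+\tfrac{\beta^2}4\tau(1-\tau)\|p-w\|^2,
\qquad F(1)=\Theta_{n+1}^* .
\end{equation}

On $\{u\ge s\}$, let $\delta$ be the overlap of the first $n$ spins minus
$p(u)$, and let $\xi=\sigma_{n+1}\sigma'_{n+1}-p(u)$. On $\{u<s\}$ set both
equal to zero. Put $a_n=(1-\tau)n-\ell_n$. When the two kernels are expanded
around $p$, their constant and linear terms agree. Their difference is thus
$$
D=a_{n+1}\Big(\delta+\frac{\xi-\delta}{n+1}\Big)^2-a_n\delta^2
=(\nu+\eta)\delta^2+2\nu\,\delta(\xi-\delta)+O(1/n),
$$
where
$$
\nu=\frac{a_{n+1}}{n+1}\le1,\qquad
\eta=\ell_n-\ell_{n+1}+\frac{\ell_{n+1}}{n+1}=O(j^{-1/4}).
$$

Let $\varepsilon=\med{|\delta|^3}_1^{1/3}+1/n$. Since $D$ is bounded,
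(\ref{df}) and Gronwall's inequality show that $\delta$ and $D$ have $L^3$ norm
at most $C\varepsilon$ for every $t$. By (\ref{dF}), (\ref{df}) and H\"older's
inequality,
$$
|F'''(t)|\le C\varepsilon^3,\qquad
|\med{\delta^2}_0-\med{\delta^2}_1|\le C\varepsilon^3 .
$$

At $t=1$ the spins are exchangeable. Hence $\med{(R-p)(\xi-\delta)}_1=0$, and
\begin{equation}\label{D1}
\med D_1=(\nu+\eta)\med{\delta^2}_1+O(1/n).
\end{equation}
Exchangeability and (\ref{fixed}) also give
$\med{f(u)\delta}_1=\med{f(u)\xi}_1=0$ for every bounded $f$. Integrating
(\ref{df}) in $t$, we deduce
$$
|\med{f(u)\xi}_0|\le C\varepsilon\|f\|_{L^{3/2}},\qquad
|\med{f(u)\delta}_0|\le C\varepsilon^2\|f\|_{L^3}.
$$
Let $\bar\xi(u)$ be the mean of $\xi$ given $u$, at $t=0$. The first bound says
that $\|\bar\xi\|_{L^3}\le C\varepsilon$. At $t=0$, $\delta$ and $\xi$ are
independent given $u$. So the second bound gives
$|\med{\delta\xi}_0|=|\med{\bar\xi\delta}_0|\le C\varepsilon^3$. Therefore
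\begin{equation}\label{D0}
\med D_0=(\eta-\nu)\med{\delta^2}_1+O(\varepsilon^3+1/n).
\end{equation}

The terms with $\nu$ cancel in the sum of (\ref{D1}) and (\ref{D0}). The
trapezoidal rule then yields
$$
|F(1)-F(0)|\le C\big(j^{-1/4}\varepsilon^2+\varepsilon^3+1/n\big)
\le C(\varepsilon^3+j^{-3/4}).
$$
We insert Lemma \ref{third}, recall $\kappa$ from (\ref{pbar}), and use Young's
inequality:
\begin{align*}
|F(1)-F(0)|&\le CL^4j^{-3/4}\big(1+e^{1/5}/s\big)\\
&\le\frac e2+CL^5\big(j^{-3/4}+s^{-5/4}j^{-15/16}\big).
\end{align*}
Since $\PP(\bar p)=\alpha+e$, the term $e/2$ is absorbed in (\ref{F0}). By
Lemma \ref{scalar}(ii), and because $\|\bar p-w\|\le\|p-w\|$,
$$
\Theta^*_{n+1}-\Theta^*_n\ge\alpha+c\big(\|\Delta_{\bar p}\|^2+\tau\|\bar p-w\|^2\big)
-CL^5\big(j^{-3/4}+s^{-5/4}j^{-15/16}\big).
$$

We sum over $n$. The errors add up to at most
$CL^5(N^{1/4}+s^{-5/4}N^{1/16})\le CL^5N^{1/4}$. Finally, (\ref{dF}) gives
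$\Theta_1^*\ge-C$ and $\Psi_N^s(\tau N,w)\ge\Theta^*_{N-1}-C$, since the
relevant kernels differ by bounded functions. Proposition \ref{parisi} follows.

\section{Conclusions and outlook}

In the Gaussian SK model at zero field and $1<\beta<\infty$, the direction of
the Guerra-Toninelli inequality is visible in almost every sample. The distance
of $\ln Z_N$ from $N\alpha$ is asymptotically deterministic, and it exceeds the
fluctuations by a power of $N$.

We do not claim that the exponent $3/16$ is optimal. It arises as $(1-a)/4$,
where $a=1/4$ is the exponent of the error in Proposition \ref{parisi}. The two
exponents would coincide at $a=1/5$, the value suggested by \cite{PRS}. Our
bounds do not decide between this value and the value $1/4$ of \cite{FPR}.

We have also left open the ground state energy, non-Gaussian couplings, and the
size of $b_N$ in an external field. Finally, it remains to be seen whether the
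Corollary holds for all large sizes, rather than along a subsequence.

\end{document}
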